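# Coarse Q-learning with Small Stakes: Confinement, Tiers, and Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Coarse Q-learning (CQL) of Jehiel and Satpathy, valuations of similarity classes can cycle forever. We ask how large these cycles can be when choice hardly matters. Let the *stakes* $\delta$ be the largest difference in expected payoff between two classes in the same menu. Payoffs may vary arbitrarily across menus. If each of the $n$ classes is sometimes offered alone, the worst-case long-run amplitude of valuations at high sensitivity is $2^{\Theta(n)}\delta$. The upper bound, $3^n\delta$, holds in every such environment, and almost surely for a learner who averages her payoffs. Cycles in valuations therefore vanish with the stakes, whereas indifference and indeterminacy do not. Under the normalized dynamics, classes also sort into permanent tiers of width at most $\delta/q$, where $q$ is the smallest singleton-menu probability. For $q$ of order $1/n$, this is tight up to a constant factor.

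**Keywords:** Coarse Inference, Valuation Equilibrium, Learning Cycles

**JEL Codes:** C62, C73, D83

## 1 Introduction

Consider a traveler, Clara, who eats in a different town every night and keeps a rating for each cuisine. Towns differ in the cuisines they offer. Her enjoyment depends mostly on the town and very little on what she orders, but she credits each evening to the cuisine she picked. Her ratings then absorb the large differences between towns, in proportions that depend on her own choices. How far can these ratings keep swinging?

Clara is a Coarse Q-learner in the sense of Jehiel and Satpathy (2026a). They show that such a learner may end up indifferent between classes, may lock into any of several rankings, or may cycle forever. All three outcomes come from the variation of a class's payoff *across* menus. A fully informed agent cares only about payoff differences *within* menus. We call the largest such difference the stakes, $\delta$, and ask how much instability given stakes can support. The obvious bound on a cycle is the range of payoffs across menus, which can be arbitrarily large relative to $\delta$.

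We obtain three answers, all at high sensitivity. The first is *confinement*. With $n$ classes, every valuation is eventually trapped in an interval of length about $3^n\delta$ or less, whatever the menu probabilities and the variation across menus. The second is the formation of *tiers*. Under the normalized dynamics, classes sort into permanently ordered groups. When singleton menus are not rare, each group has width $O(n\delta)$, and this order is attained. The third is *amplification*. The exponential factor cannot be removed in general, because some environments sustain swings of size $2^{cn}\delta$ forever.

The mechanism behind the upper bounds is that a menu lost by one class is gained by another. With zero stakes, both classes would draw the same payoff from that menu. The highest available valuation is then a forecast of a quantity that choice cannot affect, and learning can only improve this forecast. Positive stakes can undo the improvement, but only near finitely many valuation levels. For the lower bound, we arrange for a small reversal to be replayed at exponentially many levels.

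Sec. 2 sets up the model and Sec. 3 gives two examples. Sec. 4 states the results. Secs. 5–7 discuss them, relate them to earlier work, and conclude. Proofs are in the appendix.

## 2 Model

### 2.1 Primitives

We use the reduced decision trees of Jehiel and Satpathy (2026a). There is a set $\mathcal S$ of $n$ classes. A nonempty menu $\omega\subseteq\mathcal S$ is drawn with probability $p(\omega)$, and class $s\in\omega$ has expected payoff $\pi_s(\omega)$. Given valuations $\mathbf v\in\mathbb R^{\mathcal S}$ and sensitivity $\beta$, let

$$
\sigma^s_\omega=\frac{\mathbf 1\{s\in\omega\}e^{\beta v_s}}{\sum_{j\in\omega}e^{\beta v_j}},\qquad D_s=\sum_\omega p(\omega)\sigma^s_\omega,\qquad g_s=\frac1{D_s}\sum_\omega p(\omega)\sigma^s_\omega\pi_s(\omega).
$$

We maintain the singleton part of their Assumption 4.1.

**Assumption 2.1.** $q:=\min_s p(\{s\})>0$.

A *valuation equilibrium* (VE; Jehiel and Samet, 2007) is a vector $\mathbf v$ for which some choice rule selects only highest-valued available classes and makes each $v_s$ the expected payoff conditional on choosing $s$.

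### 2.2 Learning Dynamics

The *normalized* CQL dynamics are

$$
\dot v_s=g_s(\mathbf v)-v_s. \tag{1}
$$

A learner who averages the payoffs observed in each class has the *visit-count* dynamics of Jehiel and Satpathy (2026b), where $\mathbf x$ records positive historical choice frequencies:

$$
\dot v_s=\frac{D_s(\mathbf v)}{x_s}\big(g_s(\mathbf v)-v_s\big),\qquad \dot x_s=D_s(\mathbf v)-x_s. \tag{2}
$$

A *long-run set* is a nonempty compact internally chain-transitive set of (1) or (2). The limit set of every solution is one (Benaïm, 1999, Thm. 5.7). The limit set of the stochastic averaging process is almost surely one for (2) (Jehiel and Satpathy, 2026b, Prop. 1). A long-run set $\Gamma$ is invariant and connected, and has the following property (Benaïm, 1999, Lemma 5.2 and Prop. 5.3):

**(T)** If $O\subseteq\Gamma$ is nonempty and relatively open, and the time-one map sends its closure into $O$, then $O=\Gamma$.

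### 2.3 Stakes and Amplitude

**Definition 1.** The *stakes* of a tree and the *amplitude* of a long-run set are

$$
\delta:=\max_{\omega\in\operatorname{supp}(p)}\ \max_{s,j\in\omega}|\pi_s(\omega)-\pi_j(\omega)|,\qquad \operatorname{amp}(\Gamma):=\max_s\big(\max_\Gamma v_s-\min_\Gamma v_s\big).
$$

The *menu effect* $\xi(\omega)$ is the midpoint of the range of payoffs in $\omega$, so $|\pi_s(\omega)-\xi(\omega)|\le\delta/2$. For $U\subsetneq V\subseteq\mathcal S$, define

$$
P(U)=\sum_{\omega\cap U\ne\emptyset}p(\omega),\qquad X(U)=\sum_{\omega\cap U\neq\emptyset}p(\omega)\xi(\omega),\qquad \bar\xi(U,V)=\frac{X(V)-X(U)}{P(V)-P(U)}.
$$

Thus $\bar\xi(U,V)$ is the average menu effect over the set $\Omega(U,V)$ of menus that miss $U$ and meet $V$. A set $U$ is a *cut* of $\mathbf v$ if its members are valued strictly above all other classes. The sets $\emptyset$ and $\mathcal S$ are always cuts, and the others are *proper*.

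## 3 Illustrations

### 3.1 Example: Indifference and Indeterminacy without Stakes

Let $\{L\}$, $\{R\}$ and $\{L,R\}$ be equally likely. Both classes pay $0$ in the binary menu, so $\delta=0$. If the singleton payoffs are $3$ and $4$, the unique VE chooses $L$ in the binary menu with probability $2/7$ and values both classes at $7/3$. If they are $-3$ and $-4$, both $(-3/2,-4)$ and $(-3,-2)$ are strict VE. Neither indifference nor indeterminacy requires choice to matter.

### 3.2 Example: A Cycle Wider than the Stakes

Arrange $n\ge3$ classes on a circle. Make all singletons and all pairs $\{s,s+1\}$ equally likely, and let $s$ pay $2$ more than $s+1$ in their pair. For $n=3$, this is the rock–paper–scissors pattern of Jehiel and Satpathy (2026a). Add every other menu with tiny probability and no stakes.

Menu effects can be tuned so that successive ranks below the leader earn almost one unit less each. When the leader is overtaken, it loses its good pair and keeps its bad one. This handicap is just large enough to carry it past every other class. Each class falls in turn, so every valuation sweeps a range of almost $n-2$, although $\delta=2$. Proposition 1 makes this precise.

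## 4 Results

### 4.1 Confinement

Let $Z$ be the set of real numbers within $\delta/2$ of some $\bar\xi(U,V)$. It is a union of fewer than $3^n$ intervals of length $\delta$.

**Theorem 1.** *Fix a tree and $\varepsilon>0$. For all sufficiently large $\beta$, every long-run set $\Gamma$ of (1) or (2) satisfies the following.*

*(i) Each valuation stays within $\varepsilon$ of one connected component of $Z$. In particular, $\operatorname{amp}(\Gamma)\le3^n\delta+2\varepsilon$.*

*(ii) If $\delta=0$, the valuations in $\Gamma$ lie within $\varepsilon$ of a single VE.*

Informally, suppose the classes in $V\setminus U$ are tied at a level $u\notin Z$, below those in $U$. However they share their menus, their joint average payoff is within $\delta/2$ of $\bar\xi(U,V)$. They therefore move in the same direction as they would with zero stakes. A forecast loss that counts only errors at levels outside $Z$ must then fall, so such levels cannot be visited forever.

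No genericity is needed. Singleton payoffs do not affect $\delta$, so the bound also covers the intermediate singleton payoffs that Jehiel and Satpathy (2026a) leave open.

### 4.2 Tiers

Let $\ell$ be the number of distinct positive values of $P$, and set

$$
\kappa(p):=\min\{1/q,\ \ell\}.
$$

Always $\kappa(p)<2^n$. If $p(\omega)$ depends only on $|\omega|$, then $\kappa(p)\le n$.

**Theorem 2.** *Fix a tree and $\varepsilon>0$. For all sufficiently large $\beta$, every long-run set $\Gamma$ of (1) admits an ordered partition of $\mathcal S$ into tiers such that, throughout $\Gamma$:*

*(i) every class is valued strictly above every class in a lower tier;*

*(ii) all valuations in a tier lie in one fixed interval of length $\kappa(p)\delta+\varepsilon$.*

To see the idea, plot $X(U)$ against $P(U)$ over the current cuts. The gap at a cut can close only if the menu effect just above it exceeds the one just below it by at most $\delta$. Adding a suitable convex function of $P(U)$ pushes every such cut strictly below the concave envelope of the plot. The envelope can then only rise. Once it stops, its vertices mark permanent boundaries between tiers.

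The example of Sec. 3.2 shows that the bound $\delta/q$ is tight up to a factor $4+o(1)$ as $n$ grows.

**Proposition 1.** *For every $n\ge3$, $\delta>0$ and $\varepsilon>0$, there is a tree with $n$ classes, stakes $\delta$ and $q\ge\frac1{2n}-\varepsilon$ such that, for all large $\beta$, some solution of (1) has a limit set of amplitude at least $(n-2)\delta/2-\varepsilon$.*

### 4.3 Amplification

One might expect a linear bound for every menu distribution, with each class adding at most one step of size $\delta$. This is false.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every large $n$ and every $\delta>0$, there is a tree with $n$ classes and stakes $\delta$ such that, for all large $\beta$, both (1) and (2) have a solution whose limit set has amplitude at least $2^{cn}\delta$.*

With Theorem 1, this identifies the worst-case ratio of amplitude to stakes as $2^{\Theta(n)}$ under both dynamics.

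The construction rests on an asymmetry. Menu effects can push valuations apart by any amount, but pulling them together requires stakes. Two classes that share a menu with positive stakes can serve as a motor, which pulls together two other valuations at a distance of order $\delta$. To act over a longer distance, we place a rarely chosen class halfway and pull it alternately toward each end. Each added class multiplies the reach by a constant. The resulting schedule is exponentially long, but $O(n)$ further classes form a clock that runs it.

## 5 Discussion

### 5.1 Zero Stakes and Disclosure

A tree with $\delta=0$ is a verifiable disclosure game. The menu is the sender's type, its classes are the messages she can send, and $\xi(\omega)$ is her value. The receiver estimates this value by $v_s$ after message $s$, and the sender wants a high estimate. The equilibria of this game are the VE. Theorem 1(ii) therefore gives approximate convergence of learning in every finite game of this kind in which each message is the only option of some type.

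### 5.2 Scope

The threshold for $\beta$ depends on the tree. The bounds concern valuations, so they do not rule out large swings in choice among nearly tied classes. The lower bounds are proved for the mean-field dynamics. The tree in Theorem 3 uses very rare menus with very large menu effects, and we have not optimized $c$. By Theorem 2, exponentially rare singletons are necessary for exponential amplification under (1).

## 6 Related Literature

The closest work is Jehiel and Satpathy (2026a,b). They exhibit cycles, and prove global convergence under large singleton payoffs and, more generally, self-correcting feedback. Satpathy (2026) extends the model to Markov decision problems and obtains a potential in a class of problems with a common menu. We instead bound the failure of convergence, with no restriction on payoffs.

Theorem 1 is in the spirit of Candogan et al. (2013). They show that better-response dynamics in a near-potential game reach approximate equilibria, with error at most the distance to a potential game times the number of action profiles. Balcan et al. (2013) show that small adversarial perturbations of potential games can snowball. Our upper bounds concern the diameter of a limit set, and our amplification occurs in a stationary environment. Gordon (2001) and Zhang et al. (2023) confine SARSA with function approximation to bounded regions. Those bounds depend on the overall size of rewards, whereas ours depend on payoffs only through differences within menus.

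Several of our tools are borrowed. The loss in Theorem 1 is a mixture of threshold losses as in Schervish (1989), and its use adapts the Lyapunov argument of Benaïm (1999). The concave envelope comes from isotonic regression (Barlow et al., 1972). Jourdain and Reygner (2014) study the motion of tied particles under order-dependent drifts. The halving recursion in Theorem 3 is inspired by reversible pebbling (Bennett, 1989). Static links between disclosure equilibria and the receiver's optimum appear in Glazer and Rubinstein (2006) and Hart et al. (2017).

## 7 Conclusion

Variation across menus is enough to make a coarse learner indifferent or path-dependent. Sizable cycles in her valuations also require that her choices matter. Their amplitude is at most proportional to the stakes, with a factor that is exponential in the number of classes in the worst case. We leave open the exact base of the exponential, and whether the sharper bound of Theorem 2 extends to visit-count learning.

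## A Appendix: Omitted Proofs

### A.1 Limit Paths

By invariance, $|v_s|\le\max|\pi|$ on every long-run set, and $x_s\in[q,1]$ under (2). Solutions in these sets are therefore Lipschitz, uniformly in $\beta$.

For Theorems 1 and 2, it suffices to take any $\beta_m\to\infty$ with long-run sets $\Gamma_m$ and prove the conclusions along a subsequence. We may thus assume that $\Gamma_m$ converges in Hausdorff distance to a compact connected set $\Gamma$. A *limit path* is a locally uniform subsequential limit of solutions $\mathbb R\to\Gamma_m$. By Arzelà–Ascoli, every sequence of such solutions yields a limit path, and one passes through each point of $\Gamma$.

Write $w_\omega=\max_{s\in\omega}v_s$ and $W_\omega=\beta^{-1}\log\sum_{s\in\omega}e^{\beta v_s}$. Let $\phi_{U,V}$ be the $p$-average of $w_\omega$ over $\Omega(U,V)$.

**Lemma A.1.** *At almost every time along a limit path, the following hold for all cuts $U\subsetneq V$.*

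*(i) Under (1), $|\dot\phi_{U,V}+\phi_{U,V}-\bar\xi(U,V)|\le\delta/2$.*

*(ii) If the cuts are consecutive, the classes in $V\setminus U$ share a valuation $u$ and a velocity $\dot u=\lambda(\bar\xi(U,V)+e-u)$, with $|e|\le\delta/2$ and $\lambda>0$. Under (1), $\lambda=1$.*

*Proof.* Take a compact time interval on which $U$ and $V$ are cuts. Put $B=V\setminus U$ and $\Delta=P(V)-P(U)$. Along the approximating solutions, the probability of choosing in $B$ tends uniformly to one in $\Omega(U,V)$ and to zero in other menus. Both $W_\omega$ and $\sum_s\sigma^s_\omega v_s$ are within $(\log n)/\beta$ of $w_\omega$. Hence

$$
\Sigma:=\sum_{s\in B}D_s(g_s-v_s)=\Delta\big(\bar\xi(U,V)+e-\phi_{U,V}\big)+o(1),\qquad |e|\le\delta/2.
$$

Under (1), $\nabla W_\omega=\sigma_\omega$ gives $\frac d{dt}\sum_{\Omega(U,V)}p(\omega)W_\omega=\Sigma+o(1)$. Integrating and taking limits proves (i).

Under (2), $\sum_Bx_s\dot v_s=\Sigma$. The frequencies converge uniformly and the velocities weakly. So the bound in (i) holds with $\Delta^{-1}\sum_Bx_s\dot v_s$ in place of $\dot\phi_{U,V}$.

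Lipschitz functions have equal derivatives almost everywhere on the set where they agree. This gives (ii), with $\lambda=\Delta/\sum_Bx_s$ under (2). ∎

### A.2 Theorem 1

*Proof.* **(i)** Let $\rho(u)=\operatorname{dist}(u,Z)$ and

$$
L(\mathbf v)=\sum_\omega p(\omega)\int_0^{w_\omega}\rho(u)\,(u-\xi(\omega))\,du.
$$

Along a limit path, summing over consecutive cuts, we have almost everywhere

$$
\dot L=\sum\big(P(V)-P(U)\big)\,\rho(u)\,\big(u-\bar\xi(U,V)\big)\,\dot u.
$$

If $\rho(u)>0$, then $|u-\bar\xi(U,V)|>\delta/2$, and the corresponding term is negative by Lemma A.1(ii). Thus $L$ is nonincreasing, and $L(\mathbf v(1))<L(\mathbf v(0))$ unless $\mathbf v(0)\in Z^n$. The set $L(Z^n)$ is finite, because $\rho$ vanishes on each of the finitely many components of $Z$.

Suppose the interval $L(\Gamma)$ is nondegenerate, and choose an interior point $c\notin L(Z^n)$. For large $m$, the set $\Gamma_m\cap\{L<c\}$ is a nonempty proper subset of $\Gamma_m$. By (T), some solution in $\Gamma_m$ has $L(\mathbf v(0))\le c\le L(\mathbf v(1))$. A resulting limit path has $L=c$ at both times. This forces $\mathbf v(0)\in Z^n$, contradicting the choice of $c$.

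So $L$ is constant on $\Gamma$, and all valuation vectors in $\Gamma$ lie in $Z^n$. Connectedness of $\Gamma$ and $\Gamma_m\to\Gamma$ give (i).

**(ii)** If $\delta=0$, then $Z$ is finite, so $\Gamma$ has a single valuation vector $\mathbf v^*$. Let $L_\beta=\frac12\sum_\omega p(\omega)(W_\omega-\xi(\omega))^2$. Since $W_\omega-v_s=-\beta^{-1}\log\sigma^s_\omega$ for $s\in\omega$,

$$
\partial_sL_\beta=-D_s(g_s-v_s)+O(1/\beta).
$$

At a minimizer of $L_{\beta_m}$ on the invariant set $\Gamma_m$, its time derivative vanishes. Adjustment rates lie in $[q,1/q]$ and $D_s\ge q$, so $g-\mathbf v\to0$ along these minimizers. Any limit of their choice probabilities selects only classes that are highest-valued at $\mathbf v^*$, and makes $\mathbf v^*$ consistent. Hence $\mathbf v^*$ is a VE. ∎

### A.3 Theorem 2

*Proof.* There is a convex function $f$ whose chord slopes over the intervals $[P(U),P(V)]$, $U\subsetneq V$, have two properties:

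- they lie in an interval $[a_-,a_+]$ of length $\kappa(p)-1$;
- if $U^-\subsetneq U\subsetneq U^+$, the slope for $(U,U^+)$ exceeds that for $(U^-,U)$ by at least one.

If $\kappa(p)=1/q$, take $f(x)=x^2/(2q)$ and use $P(V)-P(U)\ge q$. Otherwise, give $f$ the slopes $0,1,\dots,\ell-1$ between successive values of $P$.

Fix $d>\delta$ and let $A(U)=\big(P(U),\,X(U)+d\,f(P(U))\big)$. Let $E_{\mathbf v}$ be the least concave majorant of the points $A(U)$ over the cuts of $\mathbf v$. There are finitely many such functions, so we can choose $E=E_{\mathbf v^*}$ maximal in the pointwise order over $\mathbf v^*\in\Gamma$. Let $\emptyset=U_0\subsetneq\dots\subsetneq U_r=\mathcal S$ be the cuts of $\mathbf v^*$ at its vertices. Define

$$
\gamma(\mathbf v)=\min_{0<k<r}\Big(\min_{s\in U_k}v_s-\max_{s\notin U_k}v_s\Big),
$$

with $\gamma\equiv1$ if $r=1$. If $\mathbf v\in\Gamma$ and $\gamma(\mathbf v)>0$, then $E_{\mathbf v}\ge E$, so $E_{\mathbf v}=E$.

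**Step 1: Gaps at the vertices cannot close.** We claim that for each $t>0$ there is $c(t)>0$ such that every limit path with $\gamma>0$ on $[0,t)$ has $\gamma(\mathbf v(t))\ge c(t)$.

Otherwise there are such paths $\mathbf v^j$ with $\mathbf v^j(t)\to\bar{\mathbf v}$, where some $U=U_k$ satisfies $\min_U\bar v_s=\max_{\mathcal S\setminus U}\bar v_s=:u$. Put $U^-=\{s:\bar v_s>u\}$ and $U^+=\{s:\bar v_s\ge u\}$, so that $U^-\subsetneq U\subsetneq U^+$. By the Lipschitz bound, there is $h\in(0,t)$ such that $U^\pm$ are cuts of $\mathbf v^j$ on $[t-h,t]$ for all large $j$.

The points $A(U^\pm)$ therefore lie weakly below $E$, while $A(U)$ lies on $E$. Concavity and the choice of $f$ give

$$
\bar\xi(U^-,U)-\bar\xi(U,U^+)\ge d.
$$

Along $\mathbf v^j$ on $[t-h,t)$, the function $\psi=\phi_{U^-,U}-\phi_{U,U^+}$ is positive. By Lemma A.1(i), it satisfies $\dot\psi\ge d-\delta-\psi$. Thus $\psi(\mathbf v^j(t))\ge(d-\delta)(1-e^{-h})$. This contradicts $\psi(\bar{\mathbf v})=0$.

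**Step 2: The tiers are permanent.** By Step 1, a limit path starting with $\gamma>0$ never reaches $\gamma=0$, and has $\gamma(\mathbf v(1))\ge c(1)$. Fix $0<c<\min\{c(1),\gamma(\mathbf v^*)\}$. For large $m$, the set $\Gamma_m\cap\{\gamma>c\}$ is nonempty. The time-one map sends its closure into it, since otherwise some limit path would have $\gamma(\mathbf v(0))\ge c\ge\gamma(\mathbf v(1))$. By (T), $\gamma>c$ on $\Gamma_m$. This proves (i) for the tiers $U_k\setminus U_{k-1}$. It also gives $E_{\mathbf v}=E$ throughout $\Gamma$.

**Step 3: The tiers are narrow.** Let $b$ be the slope of $E$ between $A(U_{k-1})$ and $A(U_k)$. Every cut $V$ with $U_{k-1}\subsetneq V\subseteq U_k$ lies weakly below $E$, so $\bar\xi(U_{k-1},V)\le b-da_-$. By Lemma A.1(ii), the highest valuation $u$ in the tier satisfies

$$
\dot u\le b-da_-+\delta/2-u.
$$

Limit paths are bounded on all of $\mathbb R$, so $u\le b-da_-+\delta/2$. Symmetrically, the lowest valuation in the tier is at least $b-da_+-\delta/2$. These bounds differ by $d(\kappa(p)-1)+\delta$. Taking $d$ close to $\delta$ and $m$ large proves (ii). ∎

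### A.4 Tools for the Constructions

We specify $p$ by unnormalized weights, which changes neither dynamics. For $s\notin U$, let $D_s[U]=P(U\cup\{s\})-P(U)$. The *target* $G_s(U)$ is the $p$-average of $\pi_s$ over the menus that contain $s$ and miss $U$. Targets are linear in payoffs.

**Lemma A.2.** *(i) Let $\tilde U$ be the set of classes ranked above $s$ after independent Gumbel shocks of scale $1/\beta$ are added to the valuations. Then*

$$
g_s=\mathbb E\big[D_s[\tilde U]\,G_s(\tilde U)\big]\big/\,\mathbb E\big[D_s[\tilde U]\big].
$$

*(ii) Suppose $p$ has full support. Every array of targets comes from a unique payoff array. Every set function $\Xi$ with $\Xi(\emptyset)=0$ generates a zero-stakes payoff array with targets $(\Xi(U\cup\{s\})-\Xi(U))/D_s[U]$.*

*Proof.* The random-utility representation of logit gives $\sigma^s_\omega=\Pr(\omega\cap\tilde U=\emptyset)$ for $s\in\omega$, which yields (i). For (ii), apply Möbius inversion to

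$$
D_s[U]\,G_s(U)=\sum_{s\in\omega\subseteq\mathcal S\setminus U}p(\omega)\pi_s(\omega)\qquad\text{and}\qquad \Xi(\mathcal S)-\Xi(\mathcal S\setminus V)=\sum_{\omega\subseteq V}p(\omega)\xi(\omega).\quad∎
$$

Fix a small $\eta>0$. Call $U$, and its target, *compatible* for $s$ if $U$ contains every $j$ with $v_j\ge v_s+\eta$ and no $j$ with $v_j\le v_s-\eta$. Incompatible sets have total probability at most $ne^{-\beta\eta}$. Up to an error that vanishes uniformly as $\beta\to\infty$, $g_s$ is therefore an average of compatible targets. We always choose $\beta$ last.

Both dynamics have the form $\dot v_s=\lambda_s(t)(g_s-v_s)$. Under (2) we start from $x_s=D_s(\mathbf v)$, so $x_s$ and $D_s$ stay in $[p(\{s\}),P(\{s\})]$. Call $s$ *regular* if $P(\{s\})\le6p(\{s\})$. Then $\lambda_s\in[1/6,6]$, and $D_s[U]$ varies by a factor of at most $6$.

**Lemma A.3 (Overtaking).** *Let $i,j$ be regular, $c\in\mathbb R$ and $\alpha>\eta$. Suppose that their compatible targets satisfy*

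$$
\begin{aligned}
|G_i(U)-c|&\le\alpha\ \text{ if } j\notin U, &\qquad G_i(U)&\le c-10^4\alpha\ \text{ if } j\in U,\\
|G_j(U)-c|&\le\alpha\ \text{ if } i\notin U, &\qquad G_j(U)&\ge c+10^4\alpha\ \text{ if } i\in U.
\end{aligned}
$$

*Suppose that initially $|v_i-c|\le\alpha$ and $v_j\le v_i-\eta$. For large $\beta$, after a delay bounded independently of $\eta$ and $\beta$, we have $v_j\ge v_i+\eta$ for as long as these target conditions hold. The same is true with up and down exchanged.*

*Proof.* Throughout, $v_i\le c+2\alpha$. Until $v_j$ reaches $v_i-\eta$, we also have $v_i\ge c-2\alpha$, and the targets of $j$ are at least $c+10^4\alpha$. So this happens in bounded time, and afterwards $v_j\ge c-3\alpha$.

Whenever $|v_i-v_j|\le\eta$, both valuations are thus within $4\alpha$ of $c$. Let $r$ be the probability that the shocks rank $i$ above $j$. Lemma A.2(i) gives

$$
g_j-v_j\ge\tfrac{10^4}{6}\,r\alpha-6\alpha,\qquad g_i-v_i\le-\tfrac{10^4}{6}(1-r)\alpha+6\alpha.
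$$

Hence $\dot v_j-\dot v_i\ge(10^4/36-72)\alpha>\alpha$. The difference crosses $[-\eta,\eta]$ and cannot return. ∎

### A.5 Proposition 1

*Proof.* By scaling, take $\delta=2$. Index classes modulo $n$. Give weight $1$ to singletons and to pairs $\{s,s+1\}$, and weight $\theta$ to all other menus. Fix $\chi<1$ close to $1$. Choose $\alpha,\zeta,\eta,\theta$ in this order, each small given the earlier ones.

Put $\tau_k=-k\chi$ for $2\le k\le n$, and $\tau_1=\tau_2-\zeta$. Let $\Xi(U)$ be the sum of the first $|U|$ terms of

$$
3\tau_1,\quad 2\tau_2-1,\quad\dots,\quad 2\tau_{n-1}-1,\quad \tau_n.
$$

To the array generated by $\Xi$, add $+1$ for $s$ and $-1$ for $s+1$ in each menu $\{s,s+1\}$.

Start with $|v_k-\tau_k|\le\alpha$ for all $k$, and $v_1-v_2=\eta$. While classes $2,\dots,n$ remain in order and $\eta$ apart, the targets are as follows, up to $O(\theta)$:

- Class $j\ge2$ has target $\tau_j$ below class 1, and $\tau_{j-1}$ above it.
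- Class 1 has target $\tau_1$ when first, $\tau_j-1$ between $j$ and $j+1$, and $\tau_n$ when last.

Suppose $j=2$, or class 1 is already $\eta$ below $j-1$. We show that $g_j-g_1$ is bounded below by a positive constant. For $2<j<n$, every compatible target of $j$ exceeds every compatible target of 1. For $j=2$ and $j=n$, the two sets of targets are weakly separated by $\tau_1$ and $\tau_n$, respectively. In either order of the two classes, one target differs from the separating value, so Lemma A.2(i) gives the bound. The constant is independent of $\zeta$, except that it is of order $\zeta$ while $|v_1-v_2|\le\eta$.

Since $\eta\ll\zeta$, class 1 falls $\eta$ below each of $2,\dots,n$, and stays there, in a total time bounded independently of $\zeta$. Meanwhile, each gap $y=v_j-v_{j+1}$ with $2\le j<n$ satisfies $\dot y\ge-2\zeta-y$. These gaps thus stay bounded away from zero, uniformly in small $\zeta$.

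The ranking is now $2,\dots,n,1$, with targets $\tau_1,\dots,\tau_n$. Only the first gap closes, and it reaches $\eta$ after time $\log(1/\zeta)+O(1)$. By then every valuation is within $\alpha$ of its target. This is the starting condition with labels rotated, so the process repeats forever. The amplitude is at least $(n-2)\chi-\zeta-2\alpha$, and $q\to1/(2n)$ as $\theta\to0$. ∎

### A.6 Theorem 3

Fix $K\ge1$, and set $R=3^K$, $J=20\cdot2^K$ and $Q=10^7$. We build a tree with $O(K)$ classes, stakes $O(J)$ and amplitude at least $R$. Steps 1 and 2 design a periodic schedule of targets. Steps 3 and 4 make learning follow it.

**Step 1: Pulling distant valuations together.** The *core* $C$ consists of two *motor* classes $a,b$ and the *loads* $1,\dots,K+2$. Put $m_k=Q^kJ$ for $0\le k\le K$, and $m_{K+1}=m_{K+2}=QRm_K$. Load $k$ has mass $m_k$. A *configuration* is a vector $y\in\mathbb R^C$ with $0<|y_a-y_b|\le J$. The higher motor class has mass $2$ and the lower has mass $1$.

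An *impulse* $I$ changes $y_s$ by $I/m_s$. A *push* of size $I\ge0$ between two classes at different levels gives impulse $I$ to the higher and $-I$ to the lower. A *move* from $y$ to $y'$ first applies simultaneous pushes, producing a vector $\hat y$. There are two kinds of move.

- In a *plain move*, $y'=\hat y$ and the motor keeps its order.
- In a *flip*, $y'$ agrees with $\hat y$ on the loads and the motor's order is reversed. Compare the motor's mass-weighted total in $y'$ (new masses) with that in $\hat y$ (old masses). It must be lower by $J$ if $y_a>y_b$, and higher by $J$ otherwise.

A flip from $y_a>y_b$ must also satisfy, for some $\alpha>0$,

$$
|\hat y_a-y_a|<\alpha,\qquad |y'_b-y_a|<\alpha,\qquad \hat y_b-y_a>10^4\alpha,\qquad y_a-y'_a>10^4\alpha. \tag{3}
$$

For a flip from $y_a<y_b$, the last two differences change sign. A *pull* of size $I$ on loads $(i,j)$ is a sequence of moves whose only net effect is an impulse $-I$ on $i$ and $I$ on $j$. Write $\mathcal E_k=\{a,b,1,\dots,k\}$. Its total mass is at most $2m_k$.

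**Lemma A.4.** *Let $0\le k\le K$, and let $i,j>k$ be loads with $d:=y_i-y_j\in[3^k,\,2^K(3/2)^k]$. Suppose $\mathcal E_k$ lies in the middle half of $[y_j,y_i]$, with $y_a>y_b$. Any pull of size at most $100m_kd$ can be made in at most $T_k=1005\cdot2^K(20Q)^k$ moves of $\mathcal E_k\cup\{i,j\}$. The cumulative impulses on $i$ and $j$ never exceed $200m_kd$ in absolute value. The $\mathcal E_k$-entries of $y$ and $\hat y$ stay within $2J$ of the current interval $[y_j,y_i]$.*

*Proof.* Let $k=0$ and $h=10^{-5}d$. Let $A=y_i$ and $B=y_j$ be the current positions, with midpoint $M$. Send $(y_a,y_b)$ through five moves:

1. to $(A+h,\ A+h/2)$, by pushes against $j$;
2. to $(M,\ A-h)$, by a flip in which $b$ is pushed against $i$;
3. to $(B-h,\ B-h/2)$, by pushes against $i$;
4. to $(M,\ B+h)$, by a flip in which $b$ is pushed against $j$;
5. back to its initial position, by pushes against $i$ and $j$.

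The two flips require $\hat y_b=M-4h+J$ and $\hat y_b=M+h-J/2$. Since $J\ge20d$, they satisfy (3) and its mirror image with $\alpha=3h$. During the five moves, $i$ and $j$ are displaced by at most $2J/m_1<h/2$, so all pushes have the permitted direction.

Load $i$ receives a downward impulse of at least $J-d$ in move 2, and upward impulses totalling at most $7d$ in moves 3 and 5. The overall mass-weighted total is restored, so $j$ receives the opposite net impulse. This is a pull of size at least $J/2$. A push between $i$ and $j$ in move 5 reduces it to any size in $[0,J/2]$. At most $201\cdot2^K$ repetitions give the required pull. Cumulative impulses stay below $102m_0d$, so $y_i-y_j$ stays within $10^{-4}d$ of $d$.

Now let $k\ge1$. A class between $j$ and $i$ can be raised by a push against $j$, or lowered by a push against $i$. Move load $k$ to the midpoint $M$. Then repeat the following round $5Q$ times, keeping $0<y_a-y_b\le1$ in each relocation:

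1. Move $\mathcal E_{k-1}$ close to $M+d/4$, and make a pull of size $25m_{k-1}d$ on $(i,k)$.
2. Move $\mathcal E_{k-1}$ close to $M-d/4$, and make a pull of the same size on $(k,j)$.

A round returns $k$ to $M$. Its two relocations cost each of $i,j$ at most $4m_{k-1}d$, leaving an inward impulse of at least $21m_{k-1}d$.

Finally, return $\mathcal E_k$ to its initial position. The first and last moves cost at most $3m_kd$, so the result is a pull of size at least $102m_kd$. A push between $i$ and $j$ in the last move removes the excess.

Cumulative impulses on $i,j$ are at most $128m_kd+200m_{k-1}d$. So $i$, $j$ and $k$ stay within $10^{-4}d$ of their nominal positions. Each inner pull therefore spans a distance in $[d/3,2d/3]$ and meets the induction hypothesis. The number of moves is at most $5Q(2T_{k-1}+2)+2\le T_k$. ∎

**Step 2: A periodic schedule.** Put loads $K+1$ and $K+2$ at $R$ and $0$. Put the rest of the core at distinct points in the middle half, with $0<y_a-y_b\le1$. Make a pull of size $1$ on these two loads. They are displaced by less than $1/2$ throughout.

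Add to each move tiny positive pushes between all consecutively ranked classes. In a flip, shift both new motor entries by the common amount that preserves the rule for their total. All inequalities have slack, so the moves remain valid. For generic added pushes, every configuration has distinct entries. Every move now gives each proper cut of the current configuration a strictly positive total impulse.

The final ranking is the initial one. Returning to the initial configuration requires zero total impulse, and an impulse close to $1$ on each proper cut. This is a sum of positive pushes between consecutive classes. Split it into equal plain moves so that the whole cycle $(y^l)$, $l\in\mathbb Z/T$, has length $T=2\cdot3^N$, with $N=O(K)$.

For each $l$ we choose a set function $Y_l$ on $C$, with $Y_l(\emptyset)=0$, and define the core targets

$$
\frac{Y_l(H\cup\{s\})-Y_l(H)+J\,\mathbf 1\{s=a,\ b\notin H\}}{m_s(H)},\qquad s\notin H\subseteq C. \tag{4}
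$$

Here $m_s(H)$ is the mass of $s$ when $H$ is ranked above it. Let $Y_l(H)$ be the sum of $m_sy^l_s$ over the loads in $H$, plus a function of $H\cap\{a,b\}$. Load $s$ then has target $y^l_s$ in every ranking. The three free values let us prescribe the motor's targets in both orders, provided their mass-weighted total is $J$ higher with $a$ on top.

In the order of $y^l$, prescribe $(y^l_a,y^l_b)$. In the opposite order, there are two cases.

- If $y^l$ was reached by a flip, prescribe that flip's $(\hat y_a,\hat y_b)$.
- Otherwise, prescribe $y^l_a$ for $a$. Then $b$ has target $(y^l_a+y^l_b-J)/2\le y^l_b$ if $y^l_a>y^l_b$, and $2y^l_b-y^l_a+J\ge y^l_b$ if not.

All these targets lie in $[-5J,R+5J]$. In the ranking of $y^l$, the targets of $Y_{l+1}$ are the vector $\hat y$ of the next move. Summing (4) down that ranking gives

$$
Y_{l+1}(C)=Y_l(C),\qquad Y_{l+1}(H)>Y_l(H)\ \text{ for every proper cut $H$ of } y^l. \tag{5}
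$$

**Step 3: The tree.** Add two *markers* $z^+,z^-$ and $N$ triples of *tokens*, each triple labeled by $\mathbb Z_3$. Relative to $U$, a token $s$ is *top* if neither of its two mates is in $U$, and *bottom* if both are. It is *rising* if only $s-1$ is in $U$, and *falling* if only $s+1$ is.

A clock state $\mathbf u\in\mathbb Z_3^N$ lists the top tokens. Order the states cyclically by the modular Gray code: $u^r_i$ is the $i$th ternary digit of $r$ minus the next higher one, for $0\le r<3^N$. Each step adds $1$ to exactly one coordinate, and we call that triple *active* in $\mathbf u^r$.

Let $A_{2r}$ contain the tokens $u^r_i$ and $u^r_i-1$ of every triple. Obtain $A_{2r+1}$ by deleting the token $u^r_i-1$ of the active triple. These $T$ sets are distinct. Put $l(U)=l$ if the tokens in $U$ form $A_l$, and $l(U)=0$ if they form none of these sets.

Say that $U$ *shows* $\mathbf u$ if it meets each triple $i$ in $\{u_i\}$ or $\{u_i,u_i-1\}$. A falling token is *released* if $U$ shows a state in which its triple is active.

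The menu weights are:

- $m_k$ on the singleton of load $k$, and $1$ on each of $\{a\}$, $\{b\}$, $\{a,b\}$;
- $\theta$ on all other singletons, and on $\{s,s+1,z^-\}$ and $\{s,s+1,z^-,z^+\}$ for each token $s$;
- $\theta^2$ on all remaining menus.

For small $\theta$, all core classes and tokens are regular. Put $R^+=R+6J$, $R^-=-6J$ and $F=300J$. Payoffs are the sum of three arrays.

The first has zero stakes and is generated by

$$
\Xi(U)=\begin{cases}R^+P(U)&\text{if }U\cap C=\emptyset,\\ Y_0(C)+R^-\big(P(U)-P(C)\big)&\text{if }U\supseteq C,\\ Y_{l(U)}(U\cap C)&\text{otherwise.}\end{cases}
$$

The second pays $J$ to $a$ in $\{a,b\}$. It pays $2F$ to $s$ and $-2F$ to $s+1$ in $\{s,s+1,z^-\}$, and the opposite amounts in $\{s,s+1,z^-,z^+\}$. Its other entries are zero.

The third is given by Lemma A.2(ii). It adds the following amounts to token targets and changes no other target.

| | top | rising | falling | bottom |
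|---|---|---|---|---|
| $z^+,z^-\notin U$ | $2\nu$ | $3\nu$ | $-\zeta\nu$ if released, otherwise $\nu$ | $0$ |
| $z^+,z^-\in U$ | $0$ | $\zeta\nu$ | $-3\nu$ | $-2\nu$ |

For fixed $\theta$, its entries are $O(\nu)$, uniformly in $\zeta\in(0,1)$. For small $\nu$ the stakes are thus at most $4F+1$. The resulting targets are as follows.

- A core class has target (4), with $l=l(U)$ and $H=U\cap C$, up to $O(\theta)$.
- A marker has target $R^+$ above the core and $R^-$ below it.
- A token above or below the core has the same target, plus the table entry. Between the markers, a rising token gains $F+O(\theta)$ and a falling token loses this amount.
- Consider the token in which $A_l$ and $A_{l+1}$ differ, at a proper cut of $y^l$. By (5), its target is of order $1/\theta$. It is negative if the token is falling, and positive if it is rising.

**Step 4: Learning follows the schedule.** Choose $t_0,\alpha_0,\theta,\nu,\zeta,\eta,1/\beta$ in this order, each small given the earlier ones. "Bounded" will mean bounded independently of $\zeta,\eta,\beta$. For $l\in\{2r,2r+1\}$, say that the system is *ready at $l$* if:

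- the core is within $\alpha_0$ of $y^l$, and $z^\pm$ is within $\eta$ of $R^\pm$;
- the top tokens are $\mathbf u^r$, and the tokens above the core form $A_l$;
- top tokens, bottom tokens and middle tokens of inactive triples are within $10^{-5}\nu$ of $R^++2\nu$, $R^--2\nu$ and $R^++\nu$, respectively;
- the middle token of the active triple, called the *runner*, is at $R^++2\eta$ for even $l$, and at $R^--2\eta$ for odd $l$.

We show that a system ready at $l$ later becomes ready at $l+1$. First let $l$ be even.

*Reaching the core.* The runner is released, so its targets are at most $R^+-\zeta\nu$. It crosses $z^+$, heads for $R^+-F$, and comes within $\eta$ of the highest core class. Until then, all other classes remain near their resting positions.

*Crossing the core.* Core speeds are bounded in terms of $K$ alone. During the next $t_0$ units of time, the core therefore keeps the ranking of $y^l$, with gaps above $2\eta$. If the next move is a flip, $v_a$ also stays within that flip's tolerance $\alpha$ of $y^l_a$.

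By (5), the target of the highest core class $s$ is larger under $Y_{l+1}$ than under $Y_l$, so $v_s\ge y^l_s-\alpha_0$ in this period. The runner descends at speed at least $1$ and is $\eta$ below $s$ after time $O(\alpha_0)$. Its targets are then negative and of order $1/\theta$. It comes within $\eta$ of the lowest core class after a further time $O(\theta)$.

The lowest core class lies below level $1$. There, core classes descend at speed at most $36J$, while the runner descends at speed at least $49J$. The runner thus gets $\eta$ below the core before the period ends, and the core cannot catch it again.

*Updating the core.* The core now faces only the targets of $Y_{l+1}$. After a flip, (3) and Lemma A.3, with $i=a$, $j=b$ and $c=y^l_a$, put the motor in its new order in bounded time. After a plain move, the target of $a$ is $y^{l+1}_a$ in both orders. The targets of $b$ are $y^{l+1}_b$ or further away on the same side, so again the intended order holds after a bounded time. In both cases the core then settles within $\alpha_0$ of $y^{l+1}$ in bounded time.

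*Waiting.* The runner crosses $z^-$ and passes the bottom token of its triple in bounded time. This is the mirror image of Lemma A.3, with $c=R^--2\nu$ and $\alpha=10^{-5}\nu$. The displaced token is rising and becomes the new runner. Its targets are at most $R^-+\zeta\nu$, and equal this value once it has been passed. It therefore reaches $R^--2\eta$, but only after time at least $\frac16\log(1/\zeta)-O(1)$. For small $\zeta$, everything else has settled by then, and the system is ready at $l+1$.

For odd $l$, the same argument carries the runner up through the core and past the top token of its triple. It remains to identify the next runner. In every other triple, the top token stays more than $2\eta$ above the middle token. So a compatible set can show only $\mathbf u^r$ or $\mathbf u^{r+1}$. A set relative to which the displaced top token is falling cannot show $\mathbf u^r$. Hence the only token that can be released is the falling token of the triple active in $\mathbf u^{r+1}$.

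After a bounded time, all top tokens are $\eta$ above all falling tokens, and this token is released at every compatible set. Its targets are never below $R^+-\zeta\nu$ before it reaches $R^++2\eta$. This again takes time at least $\frac16\log(1/\zeta)-O(1)$, after which the system is ready at $l+1$.

**Step 5: Counting.** A solution that starts ready passes through every clock state infinitely often. Each token is then infinitely often above $R^+$ and infinitely often below $R^-$. The ratio of amplitude to stakes is at least

$$
\frac{R}{4F+1}=\frac{3^K}{24000\cdot2^K+1},
$$

and the number of classes is $K+6+3N=O(K)$. Given a large $n$, choose $K$ proportional to $n$, and pad the tree with classes that appear only alone. Rescaling payoffs makes the stakes equal to $\delta$. This proves the theorem. ∎
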